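# Safe Optimal Stopping: Oracle Savings over Best-of-$N$ with a Distribution-Free Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stopping can match Best-of-$N$ sampling with fewer generations, but it relies on a model of the reward tail and can lose when that model is wrong. We determine how much of this risk is unavoidable. We construct a single stopping rule with two guarantees. On *every* reward distribution, and for every nonnegative increasing utility, it earns a $1-O_\varepsilon(1/(qN))$ fraction of what Best-of-$N$ earns with the same expected number of samples. When the top $q$ fraction of the distribution is regular in a nonparametric sense, it uses about $N$ samples and earns a $1-\varepsilon$ fraction of what Weitzman's algorithm earns with that budget and full knowledge of the distribution. A matching lower bound shows that the rate $1/(qN)$ is optimal. For fixed $q$, the worst-case loss is therefore worth a constant number of samples, while the saving is a constant fraction of the budget. For Gaussian and exponential rewards the saving approaches $34.5\%$, the most that any rule can achieve. Along the way we prove that every monotone stopping rule stochastically dominates Best-of-$N$ at equal expected budget.

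## 1 Introduction

Best-of-$N$ sampling draws $N$ responses from a large language model (LLM) and returns the one that a reward model scores highest. It needs no assumptions: if one reward has CDF $F$, the returned reward has CDF $F^N$. Its drawback is that it keeps generating after an excellent response has appeared.

Kalayci, Raman and Dughmi (2025) proposed treating generation as a Pandora's Box problem (Weitzman, 1979) and learning the stopping threshold from the rewards seen so far. They report savings of 15–35%, and they observe that their method did not fall behind Best-of-$N$ at equal compute. Their theory, however, assumes that the rewards come from a known family. Such an assumption is hard to check, because the threshold lies where the algorithm has almost no data.

This leaves open the question that matters for deployment. *Can one rule collect the full savings of optimal stopping when the tail is well behaved, and keep up with Best-of-$N$ when it is not?* We show that it can, and we find the exact order of the worst-case loss.

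**Our Contributions.**

1. **Oracle savings with a distribution-free guarantee.** Our rule is within a factor $1-O_\varepsilon(1/(qN))$ of Best-of-$N$ at matched budget on all distributions. It is within $1-\varepsilon$ of the full-information optimum when the top $q$ fraction of the distribution is regular (Theorem 5). The first guarantee holds for any tail estimator placed inside the rule (Theorem 9).

2. **A matching lower bound.** Any capped rule that saves a constant fraction whenever the top $q$ fraction is a shifted exponential must lose $\Omega(1/(qN))$ on some distribution (Theorem 6).

3. **An exact dominance theorem.** If more rewards and better rewards can only make a rule stop sooner, then its output stochastically dominates Best-of-$N$ at matched budget, on every distribution (Theorem 8).

### 1.1 Related Works

**Adaptive Best-of-$N$.** Kalayci et al. (2025) bound the additive gap to Weitzman's policy within a known family. Wan et al. (2026) stop using a Bayesian Normal model. Raman et al. (2025) share a budget across prompts. Jacobson et al. (2026) account for latency, and Dughmi et al. (2026) study batches under known distributions. To our knowledge, no earlier rule that learns the tail has a vanishing loss against Best-of-$N$ uniformly over distributions.

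**Stopping with Unknown Distributions.** Goldenshluger and Zeevi (2022) and Kim et al. (2026) obtain asymptotic optimality for stopping without recall, under tail assumptions. The closest work to ours is Bae (2026), who allocates restarts across instances whose laws are known up to location. That paper gives a guarded rule that is never worse than equal allocation of *half* the budget. It also reports, from a companion paper, that learning an endpoint has vanishing cost only when the tail exponent is at least two. This agrees with the boundary $\gamma=-1/2$ below. Our setting is a single prompt with an arbitrary law, and our worst-case loss vanishes at the optimal rate.

**Stability and Concentration.** We use the assumption-free stability of bagging (Soloff et al., 2024), the entropy method (Boucheron et al., 2013), and classical quantile extrapolation (Pickands, 1975; Dekkers and de Haan, 1989). Theorem 8 was suggested by Aldous's (2016) variance bound for hitting times of monotone chains. The underlying Lemma 10 is an increasing-failure-rate-average property in the sense of Birnbaum et al. (1966).

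## 2 Preliminaries

### 2.1 Notation

A prompt, an LLM and a reward model induce a reward distribution $D$ on $\mathbb R$ with CDF $F$. Write $\bar F=1-F$ and $Q(t)=F^{-1}(1-1/t)$, and let $D|x$ be $D$ conditioned on $(-\infty,x]$. The rewards $v_1,v_2,\dots$ are i.i.d. from $D$, and $M_t=\max_{i\le t}v_i$.

A *stopping rule* is a possibly randomized stopping time $T\ge1$, and it returns $M_T$. It is *capped* if $T$ is bounded by a constant. For real $t\geq 1$, Best-of-$t$ means the law with CDF $F^t$. We write $[z]_+=\max\{z,0\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. All functions and sets are Borel.

### 2.2 Best-of-$N$ and Weitzman's Algorithm at a Matched Budget

Weitzman's algorithm samples until a reward exceeds a threshold computed from $D$.

**Lemma 1.** *Let $\mathbb E_DT<\infty$ and $0<F(x)<1$. Then*
$$\mathbb P_D(M_T\le x)=\mathbb E_{D|x}\big[F(x)^T\big]\ge F(x)^{\mathbb E_{D|x}T},\tag{1}$$
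$$\mathbb P_D(M_T>x)\le\min\{1,\bar F(x)\,\mathbb E_DT\}.\tag{2}$$
*A fixed-threshold rule attains equality in (2) for all $x$.*

*Proof.* We have $\mathbb P_D(T=t,\,M_t\le x)=F(x)^t\,\mathbb P_{D|x}(T=t)$. Summing over $t$ and applying Jensen's inequality gives (1). For (2), bound the left side by $\sum_t\mathbb P(T\ge t,\,v_t>x)$. A threshold with tail mass $1/N$ uses $N$ samples on average and returns a draw from that tail, which gives equality. ∎

By (1), a rule with $\mathbb E_DT\le N$ for all $D$ never improves on Best-of-$N$. The budget must therefore depend on $D$. We compare each rule with Best-of-$\mathbb E_DT$, which is the per-prompt budget matching used in the experiments of Kalayci et al. (2025).

**Definition 2 (Safety).** A rule $T$ is *$\xi$-safe* if, for every distribution $D$ and every $x$,
$$\mathbb P_D(M_T>x)\ge(1-\xi)\big(1-F(x)^{\mathbb E_DT}\big).$$

**Definition 3 (Efficiency).** A rule $T$ is *$\varepsilon$-efficient on $D$* if, for every $x$,
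$$\mathbb P_D(M_T>x)\ge(1-\varepsilon)\min\{1,\bar F(x)\,\mathbb E_DT\}.$$

Integrating over level sets transfers both inequalities to the expectation of every nonnegative nondecreasing utility. This includes win rates and Bradley–Terry acceptance rates. By (2), an efficient rule competes with every rule of the same budget, even one that knows $D$. For scale, discarding $H$ of its samples can cost Best-of-$N$ a factor $1-H/N$.

### 2.3 Regular Tails

Let $H_\gamma(z)=\int_1^zs^{\gamma-1}ds$ be the generalized Pareto tail quantile function. Fix a compact interval $I\subset(-1/2,\infty)$ containing $0$.

**Definition 4 (Regular tail).** For $q\in(0,1/2]$ and $\delta\in(0,1)$, the class $\mathcal F(q,\delta)$ consists of all $D$ with the following property. For each $t\ge1/q$ there are $\gamma\in I$ and $a>0$ such that
$$|Q(tz)-Q(t)-aH_\gamma(z)|\le\delta a\qquad\text{for all }z\in[1,1/\delta].$$

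The lower $1-q$ fraction of $D$ is unrestricted, and $\gamma$ and $a$ may change with $t$. The class contains every distribution whose top $q$ fraction is generalized Pareto with index in $I$ and starts where the lower part ends.

Recall that $D$ is in the extreme-value *domain of attraction* of index $\gamma$ when $(Q(tz)-Q(t))/a(t)\to H_\gamma(z)$ locally uniformly, for some function $a(t)>0$ (de Haan and Ferreira, 2006). If $\gamma\in I$, such a $D$ lies in $\mathcal F(q,\delta)$ for all small $q$. Gaussian, Gamma and lognormal laws are examples with $\gamma=0$.

## 3 Safe Stopping with Unknown Reward Distributions

### 3.1 Main Theoretical Results

**Theorem 5 (Safe and efficient stopping).** *For every $\varepsilon\in(0,1)$ there are $\delta,C>0$, depending only on $\varepsilon$ and $I$, such that the following holds. For every $q\in(0,1/2]$ and $N\ge C/q$ there is a deterministic stopping rule $T\lesssim N/\varepsilon$, invariant under positive affine changes of the reward, such that:*

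1. *$T$ is $\dfrac{C}{qN}$-safe.*
2. *For every $D\in\mathcal F(q,\delta)$, we have $|\mathbb E_DT-N|\le\varepsilon N$, and $T$ is $\varepsilon$-efficient on $D$.*

Part 1 needs no moment, continuity or tail assumption. The rule is given in Section 4, and the proof is in Appendix A.3.

The rate in part 1 is optimal even when the tail is known up to location. Let $\mathcal E_q$ consist of the mixtures $(1-q)G+q\,(\theta+\mathrm{Exp}(1))$, where $G$ is any continuous distribution with finite right endpoint $\theta$. Then $\mathcal E_q\subset\mathcal F(q,\delta)$ for every $\delta$.

**Theorem 6 (Lower bound).** *Let $T$ be a capped $\xi$-safe rule and let $\alpha\in(0,1]$. Suppose that for every $D\in\mathcal E_q$ there is an $x$ with $1-q\le F(x)<1$ and*
$$\mathbb P_D(M_T\le x)\le F(x)^{(1+\alpha)\mathbb E_DT}.$$
*Then, with $N=\inf_{D\in\mathcal E_q}\mathbb E_DT$,*
$$\xi\ge\frac{\alpha}{15(1+2qN)}.$$

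The proof is in Appendix A.4. The hypothesis asks for a saving at just one reward level. A rule that is $\frac1{16}$-efficient with $\mathbb E_DT\ge1/q$ satisfies it with $\alpha=1$, at the level where $\bar F(x)=1/\mathbb E_DT$. So for fixed $\varepsilon\le1/16$, the best safety compatible with part 2 of Theorem 5 is $\Theta_\varepsilon(1/(qN))$.

### 3.2 Example: Savings in a Domain of Attraction

Let $N^\star$ be the least $t\geq 1$ for which Best-of-$t$ has mean reward at least $\mathbb E_DM_T$. Following Kalayci et al. (2025), define $\mathrm{SaveRatio}=1-\mathbb E_DT/N^\star$.

**Corollary 7 (Savings).** *Let $D$ have a finite mean and lie in the domain of attraction of index $\gamma\in I$, with $\gamma<1$. Put $s_\gamma=1-\Gamma(2-\gamma)^{1/\gamma}$, extended by continuity to $\gamma=0$.*

1. *Every sequence of rules with finite $\mathbb E_DT\to\infty$ has $\limsup\mathrm{SaveRatio}\le s_\gamma$.*
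2. *Run the rule of Theorem 5 with any $q=q_N\to0$ such that $Nq_N\to\infty$. Then $\liminf_N\mathrm{SaveRatio}\ge s_\gamma-o(1)$ as $\varepsilon\to0$.*

The proof is in Appendix A.5. For Gaussian and exponential rewards, $s_0=1-e^{\gamma_E-1}\approx0.345$, where $\gamma_E$ is Euler's constant. The safety bound $C/(Nq_N)$ can be made to exceed $1/N$ by an arbitrarily slowly growing factor.

## 4 Making a Learned Threshold Safe

### 4.1 The Monotonicity Challenge

Call a family $\mathcal A$ of finite multisets of rewards *increasing* if it is closed under adding an element and under raising an element. A rule is *monotone* if it stops when the observed multiset first enters an increasing family. Examples are fixed thresholds, thresholds that decline over time, and stopping at the $j$-th exceedance of a level. Each may be combined with a minimum and a maximum sample count.

**Theorem 8 (Monotone rules dominate Best-of-$N$).** *For every monotone rule $T$, every $D$ with $\mathbb E_DT<\infty$, and every $x$,*
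$$\mathbb P_D(M_T\le x)\le F(x)^{\mathbb E_DT}.$$

The proof is in Appendix A.1. Thus a threshold fixed in advance is harmless, however wrong it is. Learning the threshold causes two problems.

The first is noise. A rule that uses $1$ or $2N-1$ samples according to a fair coin has budget $N$, yet it misses the top of the distribution about half the time. An estimated threshold acts like this coin if it lands above the support in some runs and well inside it in others. The second problem is that a high reward can raise the estimate and so *lengthen* the run.

### 4.2 The Adaptive Algorithm

Averaging the estimator over subsamples reduces both effects, but only by a constant factor, because each subsample needs $\Theta(N)$ rewards to see the relevant part of the tail. Our algorithm cancels what remains. It includes a small, strictly monotone component whose gain pays for the estimation noise on every sample path, up to the error allowed by Theorem 6.

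Given $\kappa\geq 8$, put $b=1/\log\kappa$ and define
$$\psi(s)=\begin{cases}s^{-2},&s\ge1,\\ e^{2(1-s)},&s\le1,\end{cases}\qquad A(l,r)=[l-r]_+\,\psi(r-l/\kappa),$$
$$\lambda(z)=(1+z)(1+z/\kappa)^2,\qquad g(z)=b\int_z^\infty\frac{ds}{\lambda(s)},\qquad\chi(z)=[1-b\log(1+z)]_+.$$
On $[0,\infty)$, both $g$ and $\chi$ are nonincreasing. Also $g\le b(\log\kappa+1)\le2$ and $|\chi'|\le4b/\lambda$.

> **Algorithm 1: Safe Adaptive Best-of-$N$**
>
> **Parameters:** integers $n,m,\nu\ge1$, reals $\kappa,\eta$, and an estimator $\hat\theta$ mapping finite multisets to $\mathbb R\cup\{+\infty\}$.
>
> 1. **Fit.** Draw $n$ rewards. For $j=0,\dots,J=\lceil\log_2(2m)\rceil$, let $B_j$ keep each of them independently with probability $\pi_j=\eta2^{-j}$. With probability taken over $B_j$ only, set
> $$V_j(x)=\mathbb P\big(\hat\theta(B_j)>x\big),\qquad R(x)=\max_{0\le j\le J}2^j\,[2V_j(x)-1]_+^3.$$
> 2. **Probe.** Draw $n$ more rewards and sort them as $y_1\ge\dots\ge y_n$. Set $Z=\sum_{l=1}^mA(l,R(y_l))$.
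> 3. **Pad.** Draw $\lceil n\,g(Z)\rceil$ more rewards.
> 4. **Search.** Let $h(x)=\nu n\,\chi(Z)\min\{1,2R(x)\}$. Let $M'_t$ be the best of the first $t$ rewards drawn in this step, with $M_0'=-\infty$. Stop at the first $t\ge0$ with $t\ge h(M'_t)$.
> 5. **Return** the best response from all four steps.

The nonincreasing function $R(x)$ is a generous forecast of how many probes will exceed $x$. The score $Z$ is an alarm that becomes positive when the probes exceed the forecast. On a regular tail, $Z=0$ with high probability, and the search is nearly a threshold rule. On an arbitrary distribution, a better probe raises $Z$ and shortens the padding, which supplies the monotone gain. The factor $\chi$ turns the search off before that gain runs out.

**Theorem 9 (Safety for any estimator).** *There are absolute constants $c_0,C_0>0$ such that, if*
$$n\ge4,\qquad m\le n/2,\qquad\nu^2b\le c_0,\qquad0<\nu^2\kappa^2\eta\le c_0b,\tag{3}$$
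*then Algorithm 1 is $(C_0/m)$-safe for every estimator $\hat\theta$.*

The proof is in Appendix A.2.

### 4.3 The Estimator and the Parameters

For Theorem 5, let $\beta$ be a small absolute constant times $\varepsilon^2$. Set $n=\lceil\beta N\rceil$ and $\nu=\lceil\beta^{-3/2}\rceil$. Choose $b$, and then $\eta$, to give equality in the last two conditions of (3). For a large integer $k=k(\varepsilon,I)$, put
$$L=\frac{kN}{\eta n},\qquad m=\Big\lfloor\frac{q\eta n}{32k}\Big\rfloor,\qquad\delta=\frac{\eta\beta}{16k}.\tag{4}$$
For a multiset $z_1\ge z_2\ge\cdots$, use the Pickands extrapolation
$$\hat\gamma=\log_2\frac{z_k-z_{2k}}{z_{2k}-z_{4k}},\qquad\hat\theta=z_k+(z_k-z_{2k})\frac{H_{\hat\gamma}(L)}{|H_{\hat\gamma}(1/2)|}.\tag{5}$$
Set $\hat\theta=+\infty$ if there are fewer than $4k$ elements or if either spacing is zero. Each $V_j(x)$ is an explicit sum over triples of ranks, so it can be evaluated in polynomial time.

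## 5 Discussion

Our results are theoretical and leave three questions open. **(1) Constants:** the dependence on $N$ and $q$ is tight, but our proof gives $C=\exp(O_I(\varepsilon^{-6}))$. It does not justify the algorithm at present-day budgets, and we have not run experiments. **(2) Costs and workloads:** we take a target budget as input and match budgets per prompt. Outside $\mathcal F(q,\delta)$, the expected budget may lie anywhere between order $\varepsilon^2N$ and order $N/\varepsilon$. A version driven by a per-sample cost would also have to choose its budget stably. **(3) Short tails:** the rule is still safe when $\gamma\le-1/2$, but we do not know how much a safe rule can save there.

## A Missing Proofs

Write each reward as $F^{-1}(U)$ with $U$ uniform on $(0,1)$. For $p>0$, put $u=e^{-p}$, and let $\mathbb E_p$ denote expectation when the $U$'s are instead uniform on $(0,u)$. If $u=F(x)$, this is expectation under $D|x$. For a bounded function $f$ of finitely many $U$'s, define
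$$\Phi_f(p)=-\frac1p\log\mathbb E_p\,e^{-pf}.$$
This function is locally Lipschitz on $(0,\infty)$, and $\Phi_f(p)\to\mathbb E_Df$ as $p\to0$.

### A.1 Proof of Theorem 8

The following lemma allows a fractional final step, which we need later.

**Lemma 10.** *Let $\mathcal A$ be an increasing family that contains all sufficiently large multisets. Let $o:\mathcal A\to[0,1]$ be nonincreasing under adding or raising an element. Let $f$ be the time at which $\mathcal A$ is first entered, plus the value of $o$ at entry. Then $\Phi_f$ is nondecreasing.*

*Proof.* Let $\mathcal L_p(\omega)$ be the value of $\mathbb E_pe^{-pf}$ when the multiset $\omega$ is given for free at time zero. Adding or raising an element of $\omega$ cannot increase $f$ on any sample path. Indeed, either entry occurs at least one step earlier, or it occurs at the same step with no larger value of $o$. So $\mathcal L_p$ is nondecreasing in $\omega$.

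Write $\omega+z$ for $\omega$ with $F^{-1}(z)$ added. For $\omega\notin\mathcal A$, the factor $e^{-p}$ cancels the density $1/u$, so
$$\mathcal L_p(\omega)=\int_0^u\mathcal L_p(\omega+z)\,dz.$$

Fix $0<p'<p$, and put $s=p/p'$ and $u'=e^{-p'}$, so that $u=(u')^s$. We prove $\mathcal L_p\le\mathcal L_{p'}^{\,s}$ by backward induction on $|\omega|$. The case $\omega=\emptyset$ is the lemma. Equality holds on $\mathcal A$.

For $\omega\notin\mathcal A$, let $\rho(z)=\mathcal L_{p'}(\omega+z)/\mathcal L_{p'}(\omega)$. This function is nondecreasing and at least $1$, and $\int_0^{u'}\rho=1$. By the induction hypothesis, it suffices to show that $\int_0^u\rho^s\le1$.

Let $\rho_0=\rho(u)$. If $\rho_0u'\le1$, the integral is at most $u\rho_0^s\le1$. Otherwise, put $w=(\rho_0u'-1)/(\rho_0-1)\in(0,1)$. Then
$$\int_0^u(\rho-1)\le1-u'-(\rho_0-1)(u'-u)=(\rho_0-1)(u-w).$$
Bounding $z\mapsto z^s$ by its chord on $[1,\rho_0]$ gives
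$$\int_0^u\rho^s\le u+(\rho_0^s-1)(u-w)=w+\rho_0^s(u-w).$$
Since $u'=w+(1-w)/\rho_0$, convexity gives $u\le w+(1-w)\rho_0^{-s}$. So the last display is at most $1$. ∎

*Proof of Theorem 8.* The cases $F(x)\in\{0,1\}$ are trivial, so let $p=-\log F(x)$. The rule $T\wedge K$ is monotone for each integer $K$. Lemma 10 with $o=0$, together with (1), gives
$$\mathbb P_D(M_{T\wedge K}\le x)=e^{-p\Phi_{T\wedge K}(p)}\le e^{-p\,\mathbb E_D[T\wedge K]}.$$
Let $K\to\infty$. ∎

### A.2 Proof of Theorem 9

We take $c_0$ small, so that (3) makes $b$ and $\kappa^2\eta$ small. In particular, $\kappa\ge8$ and $24\kappa\eta\le1$. A superscript $-i$ means that a quantity is recomputed with the $i$-th reward deleted and all parameters unchanged. The next three lemmas are deterministic.

**Lemma 11 (Stability of the forecast).** *For every $x\in[-\infty,\infty)$, with $i$ ranging over the fitting sample,*
$$\sum_i\big(V_j(x)-V_j^{-i}(x)\big)^2\le\frac{\pi_j}2,\qquad|R(x)-R^{-i}(x)|\le6\eta,\qquad\sum_i\big(R(x)-R^{-i}(x)\big)^2\lesssim\eta\,(1+R(x)).$$
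*Replacing one fitting reward changes $R(x)$ by at most $12\eta$.*

*Proof.* Let $Y=\mathbf 1\{\hat\theta(B_j)>x\}$, and let $I_i$ indicate that reward $i$ is kept. Then
$$V_j-V_j^{-i}=\pi_j\big(\mathbb E[Y\mid I_i=1]-\mathbb E[Y\mid I_i=0]\big)=\frac{\mathrm{Cov}(Y,I_i)}{1-\pi_j}.$$
Hence $|V_j-V_j^{-i}|\le\pi_j$. The $I_i$ are independent, so Bessel's inequality gives $\sum_i\mathrm{Cov}(Y,I_i)^2\le\pi_j(1-\pi_j)/4$. This proves the first claim.

Let $R_j=2^j[2V_j-1]_+^3$. The mean value theorem gives $|R_j-R_j^{-i}|\le6\cdot2^j\pi_j=6\eta\le1$, which proves the second claim. Both $R_j$ and $R_j^{-i}$ are therefore at most $1+R$. Applying the mean value theorem again,
$$|R_j-R_j^{-i}|\le6\cdot2^j\min\{1,(1+R)2^{-j}\}^{2/3}\,|V_j-V_j^{-i}|.$$
Consequently,
$$\sum_i(R-R^{-i})^2\le\sum_{i,j}(R_j-R_j^{-i})^2\le18\eta\sum_{j\ge0}\min\big\{2^j,(1+R)^{4/3}2^{-j/3}\big\}\lesssim\eta(1+R).$$
Finally, the forecasts before and after a replacement are both within $6\eta$ of $R^{-i}$. ∎

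The function $A(l,r)$ is nonincreasing in $r$, and it is convex and nondecreasing in $l$. Put $d(l,r)=A(l+1,r)-A(l,r)$.

**Lemma 12 (Sensitivity of the alarm).** *For integers $l\ge0$ and reals $r,r'\ge0$:*

1. *$d(l,r)\lesssim A(l,r)+(1+l)^{-2}$.*
2. *If $|r'-r|\le1/(2\kappa)$, then $|A(l,r')-A(l,r)|\le2\kappa|r'-r|\,d(l,r)$.*
3. *If $0\le r_1\le\dots\le r_m$ and $Z=\sum_{l=1}^mA(l,r_l)$, then $l^2d(l,r_l)\lesssim\lambda(Z)$ for $1\le l\le m$.*

*Proof.* With $w=\max\{s,1\}$, the function $\psi$ satisfies
$$|\psi'(s)|=2\psi(s)/w,\qquad\psi(s)\ge w^{-2},\qquad\psi(s+w)\ge e^{-2}\psi(s).$$
Also $\psi(s)\le s^{-2}$ for $s>0$. For $l\ge1$ and $s=r-l/\kappa$, bounding $\partial_lA$ on $[l,l+1]$ gives
$$d(l,r)\lesssim\psi(s)\Big(1+\frac l{\kappa w}\Big).\tag{6}$$

*Part 1.* For $l=0$, we have $d(0,r)\le\psi(-1/\kappa)\lesssim1$. Let $l\ge1$. If $r\ge l/2$, then $s\ge l/4$, and (6) gives $d(l,r)\lesssim l^{-2}$. If $r<l/2$, then (6) gives $d(l,r)\lesssim l\psi(s)\le2A(l,r)$.

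*Part 2.* Let $r''$ lie between $r$ and $r'$, and let $l'\in[l+\frac12,l+1]$. Then $l'-r\ge l-r''$ and $r-l'/\kappa\le r''-l/\kappa$. Since $\psi$ and $|\psi'|$ are decreasing, $|\partial_rA(l,r'')|\le\kappa\,\partial_lA(l',r)$ almost everywhere. Integrate over $l'$ and $r''$.

*Part 3.* Put $r=r_l$. The case $r\ge l/2$ was handled in part 1. Otherwise, let $\ell=\min\{l/4,\kappa w\}$, so that (6) gives $d(l,r)\lesssim\psi(s)\,l/\ell$.

There are at least $\ell$ integers $i\in[l-\ell,l]$. Each satisfies $A(i,r_i)\ge A(i,r)\ge(l/4)\psi(s+w)$. Therefore $Z\gtrsim\ell\,l\,\psi(s)$, and
$$l^2d(l,r)\lesssim Z\,(l/\ell)^2.$$
If $\ell=l/4$, we are done. If $\ell=\kappa w$, then $Z\gtrsim\kappa l/w=\kappa^2l/\ell$. Hence $l^2d(l,r)\lesssim Z^3/\kappa^4\le\lambda(Z)$. ∎

Define
$$T^*=\min_{t\in\{0,\dots,\nu n\}}\max\{t,h(M'_t)\},\qquad f=n\,g(Z)+T^*.$$
Since $h$ is nonincreasing, the search uses exactly $\lceil T^*\rceil$ samples. Thus
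$$2n+f\le T\le2n+f+2.\tag{7}$$
Regard $f$ as a function of the $n$ fitting rewards, the $n$ probes and $\nu n$ search rewards. Let $P$ index the first $2n$ of these. Write $f^{i\to y}$ for the value of $f$ when reward $i$ is replaced by $y$.

**Lemma 13 (The gain pays for the noise).** *Suppose that all rewards are at most $y$. There is a number $\Delta\ge0$, depending on the rewards and on $y$, such that:*

1. *Every probe $i$ satisfies $f^{-i}\ge f\ge f^{i\to y}$. At least $n/2$ probes satisfy $f-f^{i\to y}\ge\Delta$.*
2. *For every fitting index $i$, both $|f-f^{-i}|$ and $|f-f^{i\to y}|$ are at most $\frac18(\Delta+n/m)$.*
3. *$\sum_{i\in P}(f-f^{-i})^2\le\frac n8(\Delta+n/m)$.*

*Proof.* Put $r_0=R(y)$ and $r_l=R(y_l)$, so that $r_0\le r_1\le\cdots$. Define
$$d_l=d(l,r_l),\qquad S=\sum_{l=0}^md_l,\qquad\lambda=\lambda(Z),\qquad W=nbS/\lambda.$$
Lemma 12 gives $S\lesssim1+Z$ and $d_l\lesssim\lambda/l^2$ for $1\le l\le m$. Splitting the next sum at $l=\lambda/S$ gives
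$$\sum_{l=1}^m\sqrt l\,d_l\lesssim\sqrt{\lambda S}.\tag{8}$$

*Step 1: changing a fitting reward.* By Lemma 11 and Lemma 12(2), deleting or replacing a fitting reward changes $Z$ by at most $24\kappa\eta S$. If $l\ge1$ and $d_l>0$, then $r_l<l+1$, so $1+r_l\le3l$. Minkowski's inequality, the same two lemmas and (8) now give
$$\sum_{i\text{ fitting}}(Z-Z^{-i})^2\lesssim\kappa^2\eta\Big(\sum_{l=1}^m\sqrt l\,d_l\Big)^2\lesssim\kappa^2\eta\,\lambda S.$$

*Step 2: deleting a probe.* Deleting a probe of rank greater than $m$ has no effect. For the probe of rank $i\le m$, convexity in $l$ gives
$$0\le Z-Z^{-i}\le A(i,r_i)+\sum_{l=i+1}^md(l-1,r_l)\le i\,d_i+\sum_{l=i+1}^md_l.$$
We have $\sum_{i\le m}(i\,d_i)^2\lesssim\lambda S$. Minkowski's inequality and (8) handle the second term, so
$$\sum_{i\text{ probe}}(Z-Z^{-i})^2\lesssim\lambda S.$$
Lemma 12(1) also gives
$$Z=\sum_{l=0}^{m-1}A(l+1,r_{l+1})\lesssim1+\sum_{l=1}^{m-1}A(l,r_{l+1})\le1+Z^{-i}.$$

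*Step 3: raising a probe.* Raising a probe cannot decrease $Z$. Raising any of the $n-m\ge n/2$ lowest probes to $y$ produces the score
$$Z^+=\sum_{l=0}^{m-1}A(l+1,r_l)=Z+S-A(m+1,r_m).$$
Here $A(m+1,r_m)\le(m+1)d_m\lesssim\lambda/m$. Put $\Delta=n\big(g(Z)-g(Z^+)\big)$. Claim 1 follows because $f$ is nonincreasing in $Z$ when $R$ is fixed.

Let $Z'$ be $Z^+$ or any modified score from Steps 1 and 2. Since $S\lesssim1+Z$ and $\kappa\eta$ is small, the bounds above give $1+Z'\asymp1+Z$. Hence $|g'|\asymp b/\lambda$ and $|\chi'|\lesssim b/\lambda$ between $Z$ and $Z'$. In particular $\Delta\asymp nb(Z^+-Z)/\lambda$, and so
$$W\lesssim\Delta+n/m.\tag{9}$$

*Step 4: the effect on the search.* There are two points $x_1,x_2\in[-\infty,y]$ such that, for every nonincreasing $h'\ge0$,
$$|T^*(h')-T^*(h)|\le\max_{x\in\{x_1,x_2\}}|h'(x)-h(x)|.$$
To control an increase, take $x_1=M'_t$ at a minimizing $t$. A decrease is possible only if $T^*>0$. In that case take $t=\lceil T^*\rceil-1$ and $x_2=M'_t$, and note that $h(x_2)\ge T^*$. In the minimum defining $T^*(h')$, terms with index at most $t$ are at least $h'(x_2)$, and later terms are at least $T^*$.

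So each modification in Steps 1 and 2, with new values $f',Z',R'$, satisfies
$$|f'-f|\lesssim\frac{\nu nb}\lambda|Z'-Z|+\nu n\,\chi(Z)\max_{x\in\{x_1,x_2\}}\big|\min\{1,2R'(x)\}-\min\{1,2R(x)\}\big|.\tag{10}$$
Since $|R'-R|\le12\eta\le1/4$, a point $x$ contributes to the last term only if $\chi(Z)>0$ and $R(x)\le3/4$. In that case $\lambda\le4\kappa$ and $r_0\le3/4$. Then $S\ge A(1,r_0)\ge1/4$, and therefore $n\le16\kappa W/b$.

By Lemma 11, the last term of (10) is thus $\lesssim\nu\kappa\eta W/b$. Its squares over all deletions sum to $\lesssim(\nu^2\kappa\eta/b)\,nW$. Combining this with Steps 1 and 2 gives
$$\max_{i\text{ fitting}}|f'-f|\lesssim\frac{\nu\kappa\eta}b\,W,\qquad\sum_{i\in P}(f-f^{-i})^2\lesssim\Big(\nu^2b\,(1+\kappa^2\eta)+\frac{\nu^2\kappa\eta}b\Big)nW.$$
Claims 2 and 3 follow from (3) and (9) when $c_0$ is small enough. ∎

We can now prove the safety guarantee.

*Proof of Theorem 9.* Write $\mathrm{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$, and let $y=F^{-1}(u)$.

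*Step 1: a derivative formula.* For any bounded function $f$ of finitely many rewards, and almost every $p$,
$$p^2\,\mathbb E_p[e^{-pf}]\,\Phi_f'(p)=p\sum_i\mathbb E_p\big[e^{-pf^{i\to y}}-e^{-pf}\big]-\mathrm{Ent}_p(e^{-pf}).\tag{11}$$
To see this, split the integral over the cube of side $u$ according to its largest coordinate, and apply Lebesgue's differentiation theorem. The integrand is locally Lipschitz in $p$, uniformly over the cube, so one exceptional set of values of $u$ serves for all $p$. Since $du/dp=-u$, we obtain
$$\frac d{dp}\mathbb E_pe^{-pf}=-\mathbb E_p[fe^{-pf}]-\sum_i\mathbb E_p\big[e^{-pf^{i\to y}}-e^{-pf}\big].$$
This rearranges to (11).

*Step 2: the search coordinates.* Fix the rewards indexed by $P$. Then $T^*$ has the form in Lemma 10, with
$$\mathcal A=\{\omega:h(\max\omega)\le|\omega|+1\},\qquad o(\omega)=[h(\max\omega)-|\omega|]_+.$$
So the right side of (11), computed over the search coordinates alone, is nonnegative for almost every $p$. By Fubini's theorem, for almost every $p$ this holds for almost all values of the fixed coordinates.

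*Step 3: the remaining coordinates.* We use two standard facts (Boucheron et al., 2013, Chapters 4 and 6). Under a product measure, entropy is at most the sum of the expected conditional entropies of the independent blocks. Also, $\mathrm{Ent}(Y)\le\mathbb E[Y\log(Y/c)-Y+c]$ for every constant $c>0$.

Treat the search rewards as one block and each $i\in P$ as its own block. For block $i$, take $c=e^{-pf^{-i}}$. With $\phi(z)=e^z-z-1$, equation (11) and Step 2 give
$$p^2\,\mathbb E_p[e^{-pf}]\,\Phi_f'(p)\ge-\mathbb E_p[e^{-pf}K],$$
where
$$K=\sum_{i\in P}\phi\big(p(f-f^{-i})\big)-p\sum_{i\in P}\big(e^{p(f-f^{i\to y})}-1\big).$$

Let $p\le m/n$, and put $s=p\Delta$ and $w=pn/m\le1$. Apply Lemma 13, using $\phi(z)\le z^2e^{[z]_+}/2$ and $e^z-1\ge z$. This gives
$$\frac K{pn}\le\frac{(s+w)e^{(s+w)/8}}{16}+\frac{s+w}8-\frac{e^s-1}2\le\frac{(s+w)e^{s/8}}4-\frac{e^s-1}2.$$
If $s\ge w$, the right side is at most $0$, because $e^s-1\ge se^{s/2}$. If $s<w$, it is at most $w$. Hence $K\le p^2n^2/m$, and $\Phi_f'\ge-n^2/m$ almost everywhere on $(0,m/n]$.

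*Step 4: conclusion.* Let $t=\mathbb E_DT\ge2n$. Take $x$ with $F(x)=e^{-p}\in(0,1)$, the other cases being trivial. If $p\le m/n$, integrate the bound on $\Phi_f'$ and use (1) and (7):
$$\mathbb P_D(M_T\le x)\le e^{-\Lambda+\zeta},\qquad\Lambda=pt,\quad\zeta=2p+p^2n^2/m.$$
We have both $\zeta\le(\Lambda+\Lambda^2)/m$ and $\zeta\le2p+pn\le3\Lambda/4$. Therefore
$$\mathbb P_D(M_T\le x)-F(x)^t\le\frac{(\Lambda+\Lambda^2)e^{-\Lambda/4}}m\lesssim\frac{1-F(x)^t}m.$$
If $p>m/n$, then $T\ge2n$ gives $\mathbb P_D(M_T\le x)\le e^{-2m}\le1/m$. In both cases Definition 2 holds with $\xi=C_0/m$. ∎

### A.3 Proof of Theorem 5

Use the parameters of Section 4.3. For $C$ large enough, $N\ge C/q$ ensures that $4\le n\le2\beta N$ and $1\le m\le n/2$. For $0\le j\le J$, define
$$x_j^-=Q\Big(\frac{N2^{-j}}{1+\beta}\Big),\qquad x_j^+=Q\Big(\frac{N2^{-j}}{1-\beta}\Big).$$

**Lemma 14 (Extrapolation).** *Let $k$ be large enough in terms of $I$, $\beta$ and $\eta$. For every $D\in\mathcal F(q,\delta)$ and $j\le J$, we have $x_j^-<\hat\theta(B_j)\le x_j^+$ with probability at least $0.95$ over the fitting sample and $B_j$.*

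*Proof.* Constants in this proof may depend on $I$. Let $t=n\pi_j/(8k)$. Since $2^J<4m$, equation (4) gives $t\ge1/q$. Also $N2^{-j}=8Lt$.

Take $\gamma$ and $a$ from Definition 4 at this $t$. The estimator is affine equivariant, so we may assume that $Q(t)=0$ and $a=1$. Then
$$|Q(tz)-H_\gamma(z)|\le\delta\le k^{-1/2}\qquad\text{for }1\le z\le16L.$$

The number of retained rewards with $1-U\le w$ is $\mathrm{Binomial}(n,\pi_jw)$, with mean $8ktw$. By Chebyshev's inequality, the following holds with probability at least $0.95$. For each $i\in\{1,2,4\}$, the $(ik)$-th largest retained reward equals $Q(tz)$ for some $z=(8/i)(1+O(k^{-1/2}))$. It therefore equals $H_\gamma(8/i)+O(k^{-1/2})$.

At the exact values $H_\gamma(8/i)$, formula (5) returns $\hat\gamma=\gamma$ and $\hat\theta=H_\gamma(8L)$. Hence $\hat\gamma=\gamma+O(k^{-1/2})$ on our event. The integral defining $H_\gamma$ gives
$$H_\gamma(L)\le\max\{1,L^\gamma\}\log L,\qquad\Big|\log\frac{H_{\hat\gamma}(L)}{H_\gamma(L)}\Big|\le|\hat\gamma-\gamma|\log L.$$
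Since $L\asymp k/(\eta\beta)$, for large $k$ we obtain
$$\hat\theta=H_\gamma(8L)+O\big(k^{-1/2}\max\{1,L^\gamma\}\log^2L\big).$$
Because $\min I>-1/2$, this error and $\delta$ are both $o(L^\gamma)$ as $k\to\infty$, uniformly over $I$. The points $x_j^\pm$ are within $\delta$ of $H_\gamma(8L/(1\mp\beta))$. These two values lie on opposite sides of $H_\gamma(8L)$, at distance $\Omega(\beta L^\gamma)$. ∎

*Proof of Theorem 5.* The rule is deterministic and affine invariant, and $T\le(4+\nu)n\lesssim N/\varepsilon$. Part 1 follows from Theorem 9, since $m\ge q\eta\beta N/(64k)$.

For part 2, let $D\in\mathcal F(q,\delta)$. The Efron–Stein inequality and Lemma 11 give
$$\mathrm{Var}\,V_j(x)\le\mathbb E\sum_i\big(V_j(x)-V_j^{-i}(x)\big)^2\le\pi_j/2.$$
Apply Lemma 14 and Chebyshev's inequality, and note that $\sum_j\pi_j\le2\eta\lesssim\beta$. With probability $1-O(\beta)$, we have $V_j(x_j^-)\ge0.9$ and $V_j(x_j^+)\le0.1$ for all $j$. On this event,
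$$R(x)\ge2^{j-1}\ \text{ for }x\le x_j^-,\qquad R(x)=0\ \text{ for }x\ge x_0^+.\tag{12}$$

For $c\in(0,1)$, the probability that the $l$-th smallest of $n$ uniforms is below $cl/n$ for some $l$ equals $c$ (Daniels, 1945). Apply this to the values $1-U$ of the probes, with $c=8n/N\le16\beta$. With probability $1-O(\beta)$, we get $y_l\le Q(N/(8l))$ for all $l\le m$. Choosing $j$ with $2l\le2^j<4l$ gives $y_l\le x_j^-$, and then (12) gives $R(y_l)\ge l$.

So there is an event $E$ of probability $1-O(\beta)$, independent of the search rewards, on which (12) holds and $Z=0$. On $E$, we have $h=\nu n$ on $[-\infty,x_0^-]$ and $h=0$ on $[x_0^+,\infty)$.

Let $\sigma_\pm$ be the index of the first search draw with $1-U<(1\pm\beta)/N$. On $E$, the search lasts between $\min\{\sigma_+,\nu n\}$ and $\sigma_-$ steps. Since $\nu n\asymp N/\sqrt\beta$, its conditional mean is $N(1+O(\sqrt\beta))$. The complement of $E$ contributes $O(\sqrt\beta N)$ to the mean. The first three steps use at most $4n\le8\beta N$ samples. Hence $\mathbb E_DT=N(1+O(\sqrt\beta))$.

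The event $E\cap\{\sigma_+\le\nu n\}$ has probability $1-O(\beta)$. Conditionally on it, draw $\sigma_+$ is observed, and its value of $1-U$ is uniform on $(0,(1+\beta)/N)$. Therefore
$$\mathbb P_D(M_T>x)\ge(1-O(\beta))\min\Big\{1,\frac{N\bar F(x)}{1+\beta}\Big\}\ge\big(1-O(\sqrt\beta)\big)\min\{1,\bar F(x)\,\mathbb E_DT\}.$$
The implied constants are absolute, so our choice of $\beta$ completes the proof. ∎

### A.4 Proof of Theorem 6

Write $t(D)=\mathbb E_DT$. For any distribution $D'$ and any $z$ with $D'((-\infty,z])=e^{-p}$, inequality (1) and safety give
$$1-e^{-p\,t(D'|z)}\ge\mathbb P_{D'}(M_T>z)\ge(1-\xi)\big(1-e^{-p\,t(D')}\big).\tag{13}$$
Thus adding a thin layer of mass on top of a distribution can raise the budget only slightly. We apply this while stacking one exponential tail on another.

Fix $\alpha'\in(0,\alpha)$. Choose a member of $\mathcal E_q$ with budget below $(1+\alpha')N$. Condition it on $(-\infty,\theta]$ for a large $\theta$, and call the result $G$. Since $T$ is capped, $t$ is continuous in total variation, so we may assume $t(G)\le(1+\alpha')N$.

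Let $D=(1-q)G+q(\theta+\mathrm{Exp}(1))\in\mathcal E_q$, and take $x$ from the hypothesis. By (1),
$$t(D|x)\ge(1+\alpha)\,t(D)\ge(1+\alpha)N.$$
Conditioning $D|x$ on $(-\infty,\theta]$ gives back $G$. That interval has mass $e^{-\mu}$ under $D|x$, where $\mu\le-\log(1-q)\le2q$. We have $\mu>0$ because $t(D|x)>t(G)$.

Let $K=\lceil\mu N\rceil$ and $p=\mu/K$. Since $D|x$ is continuous, it can be reduced to $G$ by $K$ successive truncations, each keeping mass $e^{-p}$. Apply (13) to each truncation. With $s=pN\le1$, we get
$$1-K\xi\le(1-\xi)^K\le\frac{1-e^{-(1+\alpha')s}}{1-e^{-(1+\alpha)s}}\le1-\frac{(\alpha-\alpha')\,s\,e^{-2s}}{2s}\le1-\frac{\alpha-\alpha'}{15}.$$
Since $K\le1+2qN$, letting $\alpha'\to0$ proves the theorem. ∎

### A.5 Proof of Corollary 7

We use two standard facts, valid under the hypotheses of the corollary (Pickands, 1968; de Haan and Ferreira, 2006). First,
$$\frac t{a(t)}\int_{Q(t)}^\infty\bar F(x)\,dx\to\frac1{1-\gamma}.$$
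Second, for fixed $s>0$, the Best-of-$st$ reward, centered by $Q(t)$ and scaled by $a(t)$, is uniformly integrable and converges in law to $H_\gamma(s/X)$, where $X\sim\mathrm{Exp}(1)$.

The mean of this limit is $(s^\gamma\Gamma(1-\gamma)-1)/\gamma$, read as $\log s+\gamma_E$ when $\gamma=0$. It is continuous and strictly increasing in $s$. It equals $1/(1-\gamma)$ exactly when $1-1/s=s_\gamma$.

Let $t=\mathbb E_DT$. By (2),
$$\mathbb E_DM_T\le Q(t)+t\int_{Q(t)}^\infty\bar F(x)\,dx.$$
Together with the two facts, this proves part 1.

For part 2, we have $D\in\mathcal F(q_N,\delta)$ for all large $N$. Efficiency and the bound $T\ge n\ge\beta t/2$ give
$$\mathbb E_DM_T\ge Q(t)+(1-\varepsilon)\,t\int_{Q(t)}^\infty\bar F(x)\,dx-\int_{-\infty}^{Q(t)}\min\{\varepsilon,F(x)^{\beta t/2}\}\,dx.$$
By the second fact, the last integral divided by $a(t)$ converges to
$$\int_1^\infty\min\{\varepsilon,e^{-\beta z/2}\}\,z^{-\gamma-1}\,dz.$$
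Splitting at $z_0=(4/\beta)\log(1/\beta)$ bounds this by $\varepsilon\,z_0^{[-\gamma]_+}\log z_0+2\beta$. Since $\beta\asymp\varepsilon^2$ and $\gamma>-1/2$, the bound tends to $0$ with $\varepsilon$. Hence
$$\liminf_N\frac{\mathbb E_DM_T-Q(t)}{a(t)}\ge\frac1{1-\gamma}-o(1)\qquad\text{as }\varepsilon\to0,$$
which proves part 2. ∎
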